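# Observation Schedules in Continuous Value Estimation: Sharp Limits of the Trade-off

Claude

*Autonomous unpublished manuscript*

## Abstract

When a continuous-time system is evaluated from $B$ measurements, the experimenter must decide when to take them. For linear quadratic systems, Zhang et al. (2023) showed that the Riemann-sum estimator has finite-horizon mean-squared error of order $B^{-2/3}$ at its best step-size. We determine what the best estimator and the best schedule can achieve. Over all adaptive schedules, the minimax relative mean-squared error is $(2+o(1))/B$, in every dimension and for finite and infinite horizons. A model-free scheme attains it uniformly over all stable systems. On a fixed clock, the trade-off holds for every estimator. The finite-horizon minimax error is then $(1+o(1))\,(4/(9B\log B))^{2/3}$ in dimension one and $\Theta(B^{-2/3})$ in every higher dimension.

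## 1 Introduction

A physical system accumulates cost continuously, but a learner records its state only finitely often. With a limited number of measurements, a faster clock resolves each trajectory better and leaves fewer trajectories to average. Zhang et al. (2023) made this precise for the linear quadratic regulator (LQR). Their main theorem gives the mean-squared error (MSE) of an averaged Riemann sum, whose minimum over the step-size has order $B^{-2/3}$ for a data budget $B$. They left open what changes under adaptive sampling, or with estimators based on temporal differences or system identification.

We answer both questions in the minimax sense. Our first result treats freely chosen observation times. It improves the rate to $1/B$, identifies the optimal constant, and needs neither diagonalisability nor a bound on the norm of the drift. Our second result keeps the uniform clock and optimizes over all estimators. In the scalar model the Riemann sum can be beaten by a factor of order $(\log B)^{2/3}$ and no more, and we again find the exact constant. In higher dimensions its rate cannot be beaten.

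| Setting | Zhang et al. (fixed system) | Minimax, fixed clock | Minimax, free schedule |
|---|---|---|---|
| Finite horizon, $n=1$ | order $B^{-2/3}$ | $\sim(4/(9B\log B))^{2/3}$ | $\sim 2/B$ |
| Finite horizon, $n\ge2$ | order $B^{-2/3}$ | order $B^{-2/3}$ | $\sim 2/B$ |
| Infinite horizon | order $(\log B/B)^{4/5}$ | $B^{-2/3}$ up to a logarithm ($n\ge 2$) | $\sim 2/B$ |

### 1.1 Related Work

The closest work is Zhang et al. (2023), whose data budget we adopt. Ayoub et al. (2024) subsample trajectories adaptively when computing Monte-Carlo returns, and Poiani et al. (2023) adapt trajectory lengths in discrete time. Mou and Zhu (2024) develop higher-order Bellman equations, and Mou (2025) gives statistical guarantees for continuous-time policy evaluation. Yao and Zhu (2026) obtain a cube-root trade-off for an LQR policy-iteration algorithm. These works analyze particular methods. To our knowledge, the minimax error for the present problem has not been determined.

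The order $1/B$ alone is elementary once observation times may be random, and the contrast between common and independent designs is familiar from functional data analysis (Cai and Yuan, 2011). Our scheme is a two-stage form of Neyman's (1934) allocation, whose adaptive versions were studied by Carpentier and Munos (2012, 2013). We add a guarantee that is uniform over stable systems, and a proof that no adaptive schedule or model-based estimator improves its constant.

The proofs use several existing ideas. Uniformity comes from an inequality of Kós (2008) for exponential sums. The value $2/(B+2)$ is the classical minimax risk for a Gaussian variance (Lehmann and Casella, 1998). Aliasing in sampled linear systems goes back to Phillips (1973) and Hansen and Sargent (1983).

## 2 Policy Evaluation with a Measurement Budget

Under a fixed linear feedback, the state $X(t)\in\mathbb R^n$ and the cost rate satisfy
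$$
dX(t)=AX(t)\,dt+\Sigma^{1/2}dW(t),\qquad X(0)=0,\qquad r(t)=X(t)^\top QX(t),
$$
where $Q\succ0$ is fixed. With $m(t)=\mathbb E\,r(t)$, the value is
$$
V_\tau=\int_0^\tau\gamma^t m(t)\,dt .
$$
In the finite-horizon setting, $\tau=T<\infty$ and $\gamma\in(0,1]$. In the infinite-horizon setting, $\tau=\infty$ and $\gamma=e^{-\beta}$ with $\beta>0$.

Let $\mathcal S_n$ be the set of pairs $(A,\Sigma)$ such that $\Sigma\succ0$ and every eigenvalue of $A$ has nonpositive real part. For $n=1$ this is exactly the model of Theorem 3.1 of Zhang et al. For $n\ge2$ it contains their model, in which $\Sigma=\sigma^2I$. Since the value scales with $\Sigma$, we measure the relative error
$$
\mathcal R(\hat V)=\mathbb E\big[(\hat V-V_\tau)^2\big]/V_\tau^2 .
$$

**Fixed Clock.** The learner fixes $h$, $N$ and $M$ with $MN\le B$, and observes $M$ independent episodes at times $h,2h,\dots,Nh$. In the finite-horizon setting, $Nh=T$. Since $X(0)$ is known, these data determine the Riemann estimator $M^{-1}\sum_{i\le M}\sum_{k=0}^{N-1}h\gamma^{kh}r_i(kh)$.

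**Free Schedule.** The learner makes at most $B$ queries. Each names an episode and a time in $(0,\tau]$, later than the previous query of that episode, and returns the state at that time. Queries may depend on all earlier answers and on independent randomness.

We write $R_{\rm clock}(B)$ and $R_{\rm free}(B)$ for the infimum of $\sup_{\mathcal S_n}\mathcal R(\hat V)$ over the respective designs and all estimators. Throughout, $c$ and $C$ are positive absolute constants.

## 3 Characterizing the Minimax Error

### 3.1 Finite-Horizon Setting

We begin with a scheme that measures each episode once and uses only the observed costs. Put
$$
H=(4n^2+1)\gamma^{-T},\quad \Lambda=\log(1+H),\quad \varepsilon=(\Lambda/B)^{1/3},\quad K=\lceil\Lambda/\varepsilon\rceil,\quad L=\lceil1/\varepsilon\rceil+2. \tag{1}
$$

1. **Partition.** Choose $0=t_0<\dots<t_K=T$ so that the weights $\mu_j=\int_{t_{j-1}}^{t_j}\gamma^t dt$ satisfy $\mu_j=e^{\Lambda/K}\mu_{j+1}$.
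2. **Pilot.** For each $j$, observe $L$ fresh episodes at time $t_j$. Let $\hat w_j$ be $\mu_j$ times their average cost.
3. **Allocate.** Set $B'=B-K(L+1)$ and $M_j=\lceil B'\hat w_j/\sum_i\hat w_i\rceil$.
4. **Estimate.** For each $j$, observe $M_j$ fresh episodes, each at an independent time with density $\gamma^t/\mu_j$ on $(t_{j-1},t_j]$. With $\bar r_j$ their average cost, return $\hat V=\sum_j\mu_j\bar r_j$.

**Theorem 3.1 (Free schedule).** *For every $n$, $Q$, $T$, $\gamma$ and $B\ge512\Lambda$,*
$$
\frac{2}{B+2}\;\le\;R_{\rm free}(B)\;\le\;\frac2B\exp\!\Big(8(\Lambda/B)^{1/3}\Big).
$$
*The scheme above is unbiased and satisfies the upper bound for every system in $\mathcal S_n$.*

The proof is in Appendix B.1. Because the upper bound is uniform, it also improves the rate $B^{-2/3}$ for each individual system. Without discounting, $\Lambda=\log(4n^2+2)$, so the constant $2$ is approached as soon as $B\gg\log(n+1)$. For $n=1$, the lower bound holds for each fixed drift, even one that is revealed to the learner.

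**Vector Case.** The sharp lower bound above varies the noise covariance. Knowing it exactly gains at most a factor $3/2$ asymptotically.

**Proposition 3.2 (Known isotropic noise).** *For every $n$ and either horizon, every free schedule and estimator has $\sup\mathcal R(\hat V)\ge(4/3-o(1))/B$, where the supremum is over systems in $\mathcal S_n$ with $\Sigma=I$.*

The proof is in Appendix C.1.

**One-Dimensional Process on a Fixed Clock.** Now let $dx=ax\,dt+\sigma\,dw$ with $a\le0$, and let $\gamma=1$. Put $y=-2ah$ and $\rho=e^{-y/2}$. The samples $x_{i,k}=x_i(kh)$ satisfy
$$
x_{i,k+1}=\rho x_{i,k}+\sqrt v\,\xi_{i,k},
$$
with independent standard normal $\xi_{i,k}$. The pair $(\rho,v)$ ranges over $(0,1]\times(0,\infty)$. Taking $Q=1$,
$$
V_T=T\,v\,F_N(y),\qquad F_N(y)=\frac1N\int_0^N\frac{1-e^{-ys}}{1-e^{-y}}\,ds=\frac{1-(1-e^{-Ny})/(Ny)}{1-e^{-y}}, \tag{2}
$$
extended by continuity at $y=0$.

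Let $\tilde\rho$ be the least-squares coefficient from the $MN$ transitions, and $\hat v$ their mean squared residual. Define
$$
\hat\rho=\begin{cases}\min(\tilde\rho,1),&\tilde\rho>B^{-1/2}\log^2B,\\ 1/B,&\text{otherwise,}\end{cases}
\qquad \hat y=-2\log\hat\rho,\qquad \hat V=T\,\hat v\,F_N(\hat y). \tag{3}
$$

**Theorem 3.3 (Fixed clock, scalar case).** *Let $n=1$ and $\gamma=1$. As $B\to\infty$,*
$$
R_{\rm clock}(B)=(1+o(1))\Big(\frac{4}{9B\log B}\Big)^{2/3}.
$$
*This is attained by (3) with $N=\lceil N_*\rceil$ and $M=\lfloor B/N\rfloor$, where $N_*=\big(9B/(32\log^2B)\big)^{1/3}$.*

The proof is in Appendix B.2. For comparison, Corollary 3.2 of Zhang et al. gives the best Riemann sum a relative error asymptotic to $3(2/(3B))^{2/3}$ at $a=0$.

The two sides of the optimal trade-off come from different systems. Nearly marginal systems force an estimation error of $8/(9M)$. Systems that forget their state between ticks force an approximation error of $1/(2N\log B)^2$. The choice $N_*$ equates the two.

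**Vector Case on a Fixed Clock.** With two or more coordinates, the state can complete a full rotation between ticks, and the logarithmic gain disappears.

**Theorem 3.4 (Fixed clock, vector case).** *Let $n\ge2$ and $\gamma=1$. For all $M,N\ge1$,*
$$
c\Big(\frac1{N^2}+\frac1M\Big)\le\inf_{\hat V}\sup_{\mathcal S_n}\mathcal R(\hat V)\le\frac{(4n^2+1)^2}{N^2}+\frac2M .
$$
*The lower bound holds even if $\Sigma=I$ is known, and the Riemann estimator satisfies the upper bound. Hence $R_{\rm clock}(B)=\Theta(B^{-2/3})$ for fixed $n$.*

The proof is in Appendix C.2. The lower bound covers temporal-difference methods, system identification and higher-order quadrature.

### 3.2 Infinite-Horizon Setting

For $\tau=\infty$ we run the free scheme up to the estimation horizon $T=2(4n^2+\log B)/\beta$. In (1) this gives $\Lambda=O(n^2+\log B)$.

**Theorem 3.5 (Infinite horizon).** *For every $n$ and $B\ge512\Lambda$,*
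$$
\frac2{B+2}\le R_{\rm free}(B)\le\frac2B\exp\!\Big(8(\Lambda/B)^{1/3}\Big)+\frac1{B^2}.
$$
*If $n\ge2$, then also $cB^{-2/3}\le R_{\rm clock}(B)\le C(\Lambda/B)^{2/3}$.*

The proof is in Appendix C.3. The first part improves the rate $(\log B/B)^{4/5}$ of Zhang et al., with no dependence on the discount factor. The second shows that no fixed-clock method achieves their rate uniformly when $n\ge2$. This is consistent with their result, which fixes $A$ as $h\to0$. Our hard instances have $\|A\|$ of order at least $1/h$.

## 4 Conclusions

On a uniform clock, the trade-off between approximation and estimation limits every estimator in the worst case. With free observation times, a simple Monte-Carlo scheme reaches the optimal relative error $(2+o(1))/B$.

Some limitations remain. For isotropic noise and $n\ge2$, we only place the optimal constant between $4/3$ and $2$. The analysis uses linear dynamics, a zero initial state and noiseless measurements. Finally, the budget counts measurements and does not charge for resets. Our scheme uses about $B$ episodes. In the undiscounted finite-horizon setting this order is necessary, since Appendix C.2 shows that $M$ episodes leave an error of at least $c/M$ even under continuous observation.

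# Appendix

After an orthogonal change of coordinates, we may assume $Q=\operatorname{diag}(q_1,\dots,q_n)$ with $q_1\ge\dots\ge q_n>0$.

## A Moment Bounds and Standard Tools

A nonnegative quadratic form $Y$ in a centered Gaussian vector has the law of $(\mathbb EY)\sum_ip_i\xi_i^2$, where $p_i\ge0$, $\sum_i p_i=1$ and the $\xi_i$ are independent standard normals. Suppose $\mathbb EY>0$, and let $\bar Y$ be the average of $L>2$ independent copies. Then
$$
\operatorname{Var}Y\le2(\mathbb EY)^2,\qquad \mathbb E\Big[\frac{\mathbb EY}{\bar Y}\Big]\le\sum_ip_i\,\mathbb E\Big[\frac L{\chi^2_L}\Big]=\frac L{L-2}. \tag{4}
$$
The second inequality uses the convexity of $1/x$.

**Lemma A.1.** *Let $\kappa=4n^2$. For every system in $\mathcal S_n$ and $t>0$, we have $0\le m'(t)\le\kappa m(t)/t$. Consequently $T\,m(T)\le(\kappa+1)\gamma^{-T}V_T$.*

*Proof.* By the Itô isometry, $m(t)=\int_0^t\|Q^{1/2}e^{As}\Sigma^{1/2}\|_F^2\,ds$. Kós's inequality (Kós, 2008; see Erdélyi, 2016, Section 1) states that
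$$
|f(0)|\le2n\|f\|_{L^2[0,1]}\quad\text{for } f(u)=\sum_{j=1}^nc_je^{\lambda_ju},\quad c_j,\lambda_j\in\mathbb C,\ \operatorname{Re}\lambda_j\ge0 .
$$
Let $g(s)$ be an entry of $Q^{1/2}e^{As}\Sigma^{1/2}$. If $A$ is diagonalisable over $\mathbb C$, then $f(u)=g(t-tu)$ has this form, so $|g(t)|^2\le(\kappa/t)\int_0^t|g|^2$. The same bound follows for general $A$ by perturbing the diagonal of its Schur form to distinct values in the left half-plane and passing to the limit. Summing over entries proves the first claim.

It follows that $m(t)\ge(t/T)^\kappa m(T)$ on $[0,T]$. Integrating and using $\gamma^t\ge\gamma^T$ proves the second. ∎

**Lemma A.2.** *Let $\Phi(\lambda)=\int_0^1(1-s)e^{-\lambda s}ds$. For $\lambda\ge0$, we have $\Phi\ge1/(2+\lambda)$ and $(\Phi')^2\le\frac29\Phi^3$.*

*Proof.* Differentiating $\lambda^2\Phi=e^{-\lambda}-1+\lambda$ gives $\lambda\Phi'=1-(2+\lambda)\Phi$. Since $\Phi'<0$, the first claim follows.

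Put $\varphi=(2\Phi)^{-1/2}$. The second claim is equivalent to $\varphi'\le1/6$. We have
$$
\lambda\varphi'=(1+\lambda/2)\varphi-\varphi^3,\qquad \lambda\varphi''=\varphi/2+(\lambda/2-3\varphi^2)\varphi' .
$$
Also $\varphi=1+\lambda/6-\lambda^3/1080+O(\lambda^4)$, so $\varphi'<1/6$ for small $\lambda>0$.

Suppose there is a first $\lambda>0$ with $\varphi'=1/6$. At this point $\varphi''\ge0$ and $\varphi>1$. The first equation gives $\lambda=6\varphi(\varphi^2-1)/(3\varphi-1)$. The second then gives $\lambda\varphi''=-\varphi(\varphi-1)^2/(3\varphi-1)<0$, a contradiction. ∎

We use two standard lower bounds. Suppose two systems have values $V,V'$ and their data laws have Kullback–Leibler divergence $\mathrm{KL}$. Le Cam's two-point argument and Pinsker's inequality give
$$
\max\mathcal R(\hat V)\ge\frac{(V-V')^2}{4\max(V,V')^2}\Big(1-\sqrt{\mathrm{KL}/2}\Big). \tag{5}
$$
Next, suppose a smooth family is indexed by $\theta$ in an interval of length $\eta$, with Fisher information at most $\mathcal I$ and a monotone $C^1$ value $V(\theta)$. The van Trees inequality (Gill and Levit, 1995) with a squared-cosine prior gives
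$$
\sup_\theta\mathcal R(\hat V)\ge\frac{\min_\theta|dV/d\theta|^2}{\max_\theta V^2}\cdot\frac1{\mathcal I+4\pi^2/\eta^2}. \tag{6}
$$

## B Calculations of the Minimax Error

### B.1 Free Schedule: Proof of Theorem 3.1

**Upper bound.** We have $\varepsilon\le1/8$, $\Lambda\ge1$ and $\Lambda/\varepsilon^2=\varepsilon B$. Therefore
$$
K(L+1)\le\varepsilon B(1+\varepsilon)(1+4\varepsilon)\le\tfrac{27}{16}\varepsilon B .
$$
Since $1-\frac{27}{16}\varepsilon\ge e^{-2\varepsilon}$ on $[0,1/8]$, we get $B'\ge e^{-2\varepsilon}B$. The scheme uses at most $KL+B'+K=B$ queries.

Define
$$
u_j=\int_{t_{j-1}}^{t_j}\gamma^tm(t)\,dt,\qquad w_j=\mu_jm(t_j),\qquad \bar V=\sum_jw_j,\qquad g=e^{\Lambda/K}.
$$
Since $m$ is nondecreasing, $u_j\le w_j$ for all $j$, and $w_j=g\mu_{j+1}m(t_j)\le g\,u_{j+1}$ for $j<K$. The weights are geometric and $g^K-1=H$, so $\mu_K\le(g-1)T/H$. Lemma A.1 then gives $w_K\le(g-1)V_T$. Hence
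$$
\bar V\le(2g-1)V_T\le g^2V_T\le e^{2\varepsilon}V_T .
$$

Let $Y_j$ be $\mu_j$ times one cost observed in cell $j$ in Step 4. Its mean is $u_j$. By (4), $\mathbb E\,r(t)^2\le3m(t)m(t_j)$ on that cell. Thus
$$
\operatorname{Var}Y_j\le3w_ju_j-u_j^2=2w_j^2-(w_j-u_j)(2w_j-u_j)\le2w_j^2 .
$$
Almost surely every $\hat w_j$ is positive, and $\hat V$ is unbiased conditionally on the pilot. By independence of the pilot estimates and (4),
$$
\mathbb E\Big[\frac{B'}{M_j}\Big]\le1+\sum_{i\ne j}w_i\,\mathbb E\Big[\frac1{\hat w_j}\Big]\le\frac L{L-2}\cdot\frac{\bar V}{w_j}\le e^{2\varepsilon}\frac{\bar V}{w_j}.
$$
Combining these bounds,
$$
\mathbb E(\hat V-V_T)^2\le\sum_j2w_j^2\,\mathbb E[1/M_j]\le\frac{2e^{2\varepsilon}\bar V^2}{B'}\le\frac{2e^{8\varepsilon}}BV_T^2 .
$$

**Lower bound.** This argument applies to both horizons. By adding ignored queries, assume exactly $B$ are made. Fix $a\le0$ and $\eta>0$, and take $A=aI$ and $\Sigma=\operatorname{diag}(\theta,\eta,\dots,\eta)$. Then $V=c_1\theta+c_2\eta$, where $c_1>0$ and $c_2\ge0$ do not depend on $\theta$ or $\eta$.

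Suppose query $k$ advances its episode by time $\Delta$ from a state with first coordinate $x$. By the Markov property, the first coordinate of the answer can be generated as
$$
e^{a\Delta}x+\Big(\int_0^\Delta e^{2as}ds\Big)^{1/2}\zeta_k,
$$
where $\zeta_1,\dots,\zeta_B$ are independent $N(0,\theta)$ variables. The other coordinates can be generated without knowing $\theta$. So the output of any adaptive procedure is a randomized function of $\zeta$, with randomization independent of $\theta$.

Give $1/\theta$ a Gamma prior with shape $\alpha>0$ and rate $1$. Its posterior is Gamma with shape $p=\alpha+B/2$. The smallest posterior loss is
$$
\min_d\mathbb E[(d/V-1)^2\mid\zeta]=1-\frac{\mathbb E[V^{-1}\mid\zeta]^2}{\mathbb E[V^{-2}\mid\zeta]} .
$$
As $\eta\downarrow0$, monotone convergence shows that this tends to $1-p^2/(p(p+1))=1/(p+1)$. By bounded convergence, the Bayes risk has the same limit. Letting $\alpha\downarrow0$ gives $R_{\rm free}(B)\ge2/(B+2)$. ∎

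### B.2 Fixed Clock, Scalar Case: Proof of Theorem 3.3

Rescale time so that $T=1$, and put $\lambda=Ny=-2a$ and $\ell=\log B$. Define $\delta>0$ by
$$
\delta^2=\Big(\frac4{9B\ell}\Big)^{2/3}=\frac{8N_*}{9B}=\frac1{(2N_*\ell)^2}.
$$
We take $v=1$. This loses nothing in the upper bound, because (3) is scale equivariant. Summing over $i\le M$ and $0\le k<N$, set
$$
S=\sum x_{i,k}^2,\qquad Z=\sum x_{i,k}\xi_{i,k},\qquad \bar S=\mathbb ES=\mathbb EZ^2=M\sum_{k=0}^{N-1}\frac{1-e^{-ky}}{1-e^{-y}} .
$$
Equation (2) can also be written as
$$
F_N(y)=N\,\frac y{1-e^{-y}}\,\Phi(Ny). \tag{7}
$$

**Lower bound for $N\le N_*$.** Take $y_1=\ell+\log\ell$ and $y_2=\ell^2$. Then $\rho_1^2=1/(B\ell)$, and
$$
\mathrm{KL}=\tfrac12(\rho_1-\rho_2)^2\,\bar S\big|_{y=y_1}\le\frac{B\rho_1^2}{2(1-\rho_1^2)}\to0 .
$$
By (2), $F_N(y_j)=1-1/(Ny_j)+O(1/B)$. Both values tend to $1$, and they differ by $(1+o(1))/(N\ell)\ge(2-o(1))\delta$, uniformly in $N\le N_*$. Now (5) gives a risk of at least $(1-o(1))\delta^2$.

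**Lower bound for $N>N_*$.** Let $\lambda$ range over $[0,1/\ell]$. Since $\bar S\le MN^2/2$, the Fisher information for $\lambda$ is
$$
(\rho/2N)^2\,\bar S\le M/8\le B/(8N_*) .
$$
By (7), $V/N=1/2+o(1)$ and $N^{-1}dV/d\lambda=-1/6+o(1)$, uniformly. So (6) gives a risk of at least
$$
\frac{1/9-o(1)}{B/(8N_*)+4\pi^2\ell^2}=(1-o(1))\delta^2 .
$$

**Upper bound.** With the stated $N$ and $M$, we have $MN\sim B$ and $\delta^2\sim8/(9M)\sim(2N\ell)^{-2}$. All estimates below are uniform in $\rho\in(0,1]$. Put $\Xi=(MN)^{-1}\sum\xi_{i,k}^2$. Then $\tilde\rho=\rho+Z/S$ and $\hat v=\Xi-Z^2/(MNS)$. Consider the event
$$
G=\big\{|S/\bar S-1|\le1/\ell,\quad |Z|\le\ell\,\bar S^{1/2},\quad |\Xi-1|\le\ell B^{-1/2}\big\}.
$$

The variable $S/\bar S$ is a convex combination of independent $\chi_1^2$ variables with weights at most $1/M$. The same holds for $\Xi$ with weights $1/(MN)$. By Bernstein's inequality, the first and third conditions fail with probability at most $2e^{-cM/\ell^2}$ and $2e^{-c\ell^2}$. Since $\exp(\theta Z-\theta^2S/2)$ has mean one for every $\theta$, we also have
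$$
\mathbb P\big(|Z|>\ell\bar S^{1/2},\ S\le2\bar S\big)\le2e^{-\ell^2/4}.
$$
Hence $\mathbb P(G^c)\le Ce^{-c\ell^2}$.

The integrand in (2) lies between $\min(1,s)$ and $\max(1,s)$, so $1/2\le F_N\le N$. Thus $0\le\hat V/V\le2N\Xi$. By Cauchy–Schwarz, $G^c$ contributes $O(N^2)\,\mathbb P(G^c)^{1/2}=o(\delta^2)$ to the risk.

On $G$ we have $\hat v=1+o(\delta)$. Since $\bar S\ge M(N-1)$, we also have
$$
|\tilde\rho-\rho|\le(1+o(1))|Z|/\bar S\le2\ell B^{-1/2}.
$$
Let $D=\log F_N(\hat y)-\log F_N(y)$, so that $\hat V/V=\hat ve^D$. We show that for each $\rho$, one of the following holds throughout $G$:
$$
D^2\le(1+o(1))\delta^2\qquad\text{or}\qquad D^2\le(1+o(1))\delta^2Z^2/\bar S . \tag{8}
$$
Either bound gives $D=o(1)$ on $G$ and $\mathbb E[D^2;G]\le(1+o(1))\delta^2$, which proves the theorem.

*Case 1: $\rho\le B^{-2/5}$.* Both $e^{-y}$ and $e^{-\hat y}$ are $O(B^{-4/5})$, so (2) gives
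$$
D=\frac1N\Big(\frac1y-\frac1{\hat y}\Big)+o(\delta).
$$
If $\tilde\rho\le\ell^2B^{-1/2}$, then $\hat y=2\ell$ and $\rho\le2\ell^2B^{-1/2}$. Hence $0<1/y\le(1+o(1))/\ell$, and $|D|\le(1+o(1))/(2N\ell)$. Otherwise $\rho/\tilde\rho=1+O(1/\ell)$, so $\hat y-y=o(1)$ and $D=o(\delta)$. This proves the first bound in (8).

In the remaining cases $\rho>B^{-2/5}$. Then $\tilde\rho/\rho=1+o(1)$ and $\hat\rho=\min(\tilde\rho,1)$, so
$$
|\hat y-y|\le(2+o(1))\frac{|Z|}{\rho\bar S}. \tag{9}
$$

*Case 2: $\rho>B^{-2/5}$ and $\lambda\ge\ell$.* Keeping the terms with $k\ge N/2$ in $\bar S$ gives $\rho^2\bar S\ge cB/(e^y-1)$. Using $By\ge M\lambda$ and $e^y\le B^{4/5}$ in (9),
$$
|\hat y-y|\le C\ell\sqrt{(e^y-1)/B}=o(\min(1,y)).
$$
For $s\ge2$, the function $1-(1-e^{-s})/s$ is at least $1/2$ and has derivative in $[0,s^{-2}]$. By (2), between $y$ and $\hat y$ we therefore have
$$
|(\log F_N)'|\le C\Big(\frac1{e^y-1}+\frac1{Ny^2}\Big).
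$$
Combining this with (9), and treating $y\le1$ and $y>1$ separately,
$$
D^2\le C\frac{Z^2}{\bar S}\Big(\frac1{B(e^y-1)}+\frac{e^y-1}{BN^2y^4}\Big)\le C\frac{Z^2}{\bar S}\Big(\frac1{M\lambda}+\frac1{M\lambda^3}+\frac{B^{-1/5}}{N^2}\Big)=o(\delta^2)\frac{Z^2}{\bar S}.
$$

*Case 3: $\lambda<\ell$.* Here $y=o(1)$. The quantity $\bar S/(MN)$ is the left Riemann sum of $m$. It equals $(1+O(1/N))V$ by Lemma A.1, so (7) gives $\bar S=(1+o(1))MN^2\Phi(\lambda)$. By (9) and $\Phi(\lambda)\ge1/(2+\ell)$,
$$
|N\hat y-\lambda|\le(2+o(1))\frac{|Z|}{\sqrt{\bar S\,M\,\Phi(\lambda)}}=o(1).
$$
Both $\Phi$ and $-\Phi'$ are Laplace transforms of positive measures on $[0,1]$. They therefore change by a factor $1+o(1)$ between $\lambda$ and $N\hat y$. The derivative of $\log(y/(1-e^{-y}))$ lies in $[0,1/2]$. Hence (7) and Lemma A.2 give
$$
D^2\le(4+o(1))\Big(\frac{|\Phi'(\lambda)|}{\Phi(\lambda)^{3/2}}+\frac{\sqrt{2+\ell}}{2N}\Big)^2\frac{Z^2}{M\bar S}\le\frac{8/9+o(1)}M\cdot\frac{Z^2}{\bar S}.
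$$
This is the second bound in (8). ∎

## C Vector Case Analysis

All lower bounds in this section use $\Sigma=I$. Replacing $A$ by $A/s$ turns $X(t)$ into a copy of $\sqrt s\,X(t/s)$. We may therefore change the unit of time without changing $\Sigma$ or the relative error.

### C.1 Known Noise: Proof of Proposition 3.2

Take $A=\operatorname{diag}(-\alpha,-\alpha_0^2,\dots,-\alpha_0^2)$ with $\alpha=\alpha_0e^{-\theta}$ and $\theta\in[0,\eta]$. Only the first coordinate depends on $\theta$.

Suppose query $k$ advances an episode by $\Delta$ from first coordinate $x$. Put $u_k=\alpha\Delta$ and $z_k=\sqrt{2\alpha}\,x$. The new first coordinate is normal with mean $e^{-u_k}x$ and variance $(1-e^{-2u_k})/(2\alpha)$. Its conditional Fisher information for $\theta$ is
$$
\frac{u_k^2z_k^2}{e^{2u_k}-1}+\frac12\Big(1-\frac{2u_k}{e^{2u_k}-1}\Big)^2\le\frac14(1-e^{-2u_k})z_k^2+\frac12,
$$
where we used $u\le\sinh u$.

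Let $\Psi_k$ be the sum, over all episodes, of $2\alpha$ times the square of the latest first coordinate observed after $k$ queries. Then $\Psi_0=0$, $\Psi_B\ge0$, and
$$
\mathbb E[\Psi_k-\Psi_{k-1}]=\mathbb E\big[(1-e^{-2u_k})(1-z_k^2)\big].
$$
Summing gives $\sum_k\mathbb E[(1-e^{-2u_k})z_k^2]\le B$. The conditional scores are martingale differences, so the total information is at most $3B/4$ for every schedule.

As $\alpha_0\to\infty$, dominated convergence gives $2\alpha_0V(\theta)\to q_1e^\theta\int_0^\tau\gamma^tdt$ in $C^1[0,\eta]$. By (6), the worst-case risk is at least $e^{-2\eta}/(3B/4+4\pi^2/\eta^2)$. Take $\eta=B^{-1/3}$. ∎

### C.2 Fixed Clock: Proof of Theorem 3.4

**Upper bound.** Since $m$ is nondecreasing, the mean of the Riemann sum lies in $[V_T-hm(T),V_T]$. By Lemma A.1, its bias is at most $(4n^2+1)V_T/N$. By (4), the average over $M$ episodes has variance at most $2V_T^2/M$.

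**Estimation error.** This part holds for every $n\ge1$. Let $T=1$ and $A=\operatorname{diag}(-\lambda/2,-n,\dots,-n)$, and compare $\lambda=0$ with $\lambda=M^{-1/2}$. Even if the episodes are observed continuously, Girsanov's theorem gives
$$
\mathrm{KL}=\frac{M\lambda^2}8\int_0^1t\,dt=\frac1{16}.
$$
Both values are at most $q_1$. They differ by $q_1(\Phi(0)-\Phi(\lambda))\ge q_1\lambda/(6e)$. So (5) gives a risk of at least $c/M$.

**Approximation error.** Now rescale so that $h=1$. Give coordinates $3,\dots,n$ the decoupled drift $-n$, and on the first two coordinates use
$$
A_\theta=\begin{pmatrix}-1/2&3\theta\\-\theta&-3/2\end{pmatrix}.
$$
With $P=\operatorname{diag}(1,1/3)$ we have $A_\theta P+PA_\theta^\top=-I$. The covariance of this block at time $t$ is therefore $P-e^{A_\theta t}Pe^{A_\theta^\top t}$. In particular $m(t)\le\frac43q_1+\frac12q_1\le2q_1$.

The eigenvalues of $A_\theta$ are $-1\pm i\sqrt{3\theta^2-1/4}$. For $j=1,2$, choose $\theta_j>0$ with $3\theta_j^2-1/4=(2\pi j)^2$. Both systems then have one-step transition matrix $e^{-1}I$ and innovation covariance $(1-e^{-2})P$ on this block. Their samples at integer times have identical laws.

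To compare the values, let $b\in[0,1]$ and
$$
Y=\begin{pmatrix}y_1&z\\z&y_2\end{pmatrix}=\int_0^\infty e^{-bt}e^{A_\theta t}Pe^{A_\theta^\top t}dt .
$$
The Lyapunov equation $A_\theta Y+YA_\theta^\top-bY=-P$ reads
$$
(1+b)y_1=1+6\theta z,\qquad(3+b)y_2=\tfrac13-2\theta z,\qquad(2+b)z=\theta(3y_2-y_1).
$$
Solving it gives
$$
q_1y_1+q_2y_2=\frac{q_1}{1+b}+\frac{q_2}{3(3+b)}-\Big(\frac{6q_1}{1+b}-\frac{2q_2}{3+b}\Big)\frac{2\theta^2}{(2+b)\big((1+b)(3+b)+12\theta^2\big)}. \tag{10}
$$
The factor in large parentheses is at least $2q_1$. The last fraction is strictly increasing in $\theta^2$ and continuous in $b$. So the values of (10) at $\theta_1$ and $\theta_2$ differ by at least $cq_1$, uniformly in $b\in[0,1]$.

For $b=0$, the integral defining $Y$, restricted to $[0,N]$, equals $(1-e^{-2N})Y$. The two values $V_T$ thus differ by at least $cq_1$, and both are at most $2q_1N$. Applying (5) with $\mathrm{KL}=0$ gives a risk of at least $c/N^2$.

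The larger of the two lower bounds is at least their average. Optimizing over $MN\le B$ gives the rate $B^{-2/3}$. ∎

### C.3 Infinite Horizon: Proof of Theorem 3.5

**Free schedule.** The lower bound was proved in Appendix B.1. For the upper bound, let $f(t)=e^{-\beta t}m(t)$ and $T_0=2\kappa/\beta$. Lemma A.1 gives $(\log f)'\le-\beta/2$ on $[T_0,\infty)$. Hence
$$
V_\infty-V_T=\int_T^\infty f\le e^{-\beta(T-T_0)/2}\int_{T_0}^\infty f\le V_\infty/B .
$$
The scheme is unbiased for $V_T$, so truncation adds at most $B^{-2}$ to the bound of Theorem 3.1.

**Fixed clock, upper bound.** Integration by parts gives
$$
\int_0^\infty|f'|\le\beta V_\infty+\int_0^\infty e^{-\beta t}m'(t)\,dt=2\beta V_\infty .
$$
The Riemann estimator on $[0,T]$ therefore has relative bias at most $2\beta h+1/B$. By (4), its relative variance is at most $2(1+2\beta h)^2/M$. Take $N=\lceil(\beta T)^{2/3}B^{1/3}\rceil$, $h=T/N$ and $M=\lfloor B/N\rfloor$. Since $1\le\beta T\le\Lambda\le B$, the risk is at most $C(\Lambda/B)^{2/3}$.

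**Fixed clock, lower bound.** Put $b=\beta h$. If $b\le1$, rescale to $h=1$ and use the two indistinguishable systems of Appendix C.2. Their values are at most $2q_1/b$, and by (10) they differ by at least $cq_1$. So the risk is at least $cb^2$. If $b>1$, apply the same argument to the finer clock with step $h/\lceil b\rceil$, whose ticks include the original ones. In both cases the risk is at least $c\min(1,b^2)$.

Next rescale so that $\beta=1$. The episodes then have total duration at most $Bb$. Take $A=\operatorname{diag}(a,-n,\dots,-n)$ and compare $a=-1$ with $a=-1-\eta$, where $\eta=\min(1,(Bb)^{-1/2})$. Girsanov's theorem gives $\mathrm{KL}\le\eta^2Bb/4\le1/4$. The first coordinate contributes $q_1/(1-2a)$ to the value, and both values are at most $q_1$. By (5), the risk is at least $c\min(1,1/(Bb))$.

For every $b>0$, one of these two bounds is at least $cB^{-2/3}$. ∎
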